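\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{axiom}{Axiom}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\Lv}{\mathcal{L}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\spr}{spread}
\DeclareMathOperator{\len}{len}
\DeclareMathOperator{\tr}{tr}

\title{Discounting Without Expected Utility:\\When Stationary Policies Suffice}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Stationary policies are optimal for expected discounted reward, and also for many objectives that violate expected utility theory. This paper determines all continuous objectives with this property. We prove that a continuous function of the trajectory distribution has a (possibly randomized) stationary optimal policy in every finite environment if and only if each of its local utilities, or supergradients, is a sum of rewards with outcome-dependent discount factors. Both conditions are equivalent to one axiom about a single choice and a one-step delay. No linearity, concavity or differentiability is assumed, and the resulting class is strictly larger than the class of functions of an occupancy measure. More generally, we show that the memory an objective requires is governed by the size of the reward machines that compute its local utilities: up to a quadratic gap in general, and exactly when no discount vanishes. We also characterize the objectives with deterministic stationary optimal policies, and prove that the only continuous criteria on the discounted return that admit stationary optimal policies are functions of its mean.
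\end{abstract}

\section{Introduction}

Much of reinforcement learning (RL) rests on one fact about Markov decision processes (MDPs): an agent that knows the current state loses nothing by forgetting how it got there. This fact depends on the objective. Pitis (2019) and later authors derive a suitable objective, expected reward with a variable discount factor, from axioms of rationality. Their axioms include expected utility theory, and so exclude nonlinear objectives for exploration and imitation that RL already optimizes with stationary policies. Which objectives allow an agent to forget, and what role does discounting play once expected utility is given up?

We answer this question for all continuous objectives, in both continuing and episodic settings. Section \ref{sec:motivation} gives an example and Section \ref{sec:related} reviews earlier work. In Section \ref{sec:theory} we prove that stationary policies suffice exactly when every \emph{local} utility $u$ of the objective satisfies the Bellman relation
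\begin{equation}\label{eq:bellman}
u(cx)=R(c)+\Gamma(c)\,u(x),\qquad \Gamma(c)\ge 0,
\end{equation}
where $cx$ is the trajectory $x$ preceded by the outcome $c$ (Theorem \ref{thm:main}). Both $R$ and $\Gamma$ may vary with the distribution at which the local utility is taken. We then measure the memory needed when \eqref{eq:bellman} fails (Theorem \ref{thm:memory}), give a global representation when randomization is also unnecessary (Theorem \ref{thm:det}), and treat risk-sensitive criteria with a fixed discount factor (Theorem \ref{thm:risk}). Section \ref{sec:discussion} discusses consequences and limitations.

\section{Motivation}\label{sec:motivation}

Suppose that an agent receives outcomes $x_t\in\{0,1\}$ and that its designer is unsure of the right discount factor (the ``Uncertain Rate Example''). Let $V_\gamma$ be the expectation of $(1-\gamma)\sum_t\gamma^tx_t$. Here are four ways to express the designer's doubt:
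\begin{align*}
U_{\rm avg}&=\tfrac12V_{1/3}+\tfrac12V_{2/3}, & U_{\max}&=\max(V_{1/3},V_{2/3}),\\
U_{\min}&=\min(V_{1/3},V_{2/3}), & U_{\rm var}&=\min_{1/3\le\gamma\le2/3}\big[V_\gamma+30(\gamma-\tfrac12)^2\big].
\end{align*}
The last is a variational preference (Maccheroni, Marinacci and Rustichini 2006) over discount factors; compare Chambers and Echenique (2018).

Only $U_{\rm avg}$ is an expected utility, yet no fixed amount of memory suffices to optimize it in all environments. The same is true of $U_{\min}$. By contrast, $U_{\max}$ needs neither memory nor randomization. The surprising case is $U_{\rm var}$. It is pessimistic like $U_{\min}$, it uses a continuum of discount factors, and it is not a function of any finite list of expectations. Nevertheless, it always has a stationary optimal policy. These claims are proved in the Supplement. Thus neither expected utility nor occupancy measures explain when memory is unnecessary.

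\section{Related work}\label{sec:related}

Building on Sobel (1975), Pitis (2019) derives a Bellman relation with state-action dependent discounts from the von Neumann--Morgenstern axioms and dynamic consistency, and deduces the existence of a stationary optimal policy whenever an optimal policy exists. This supports the task formalism of White (2017). Shakerinava and Ravanbakhsh (2022) and Bowling et al.\ (2023) give necessary and sufficient axioms for such a representation, and Kreps (1977) studies stationarity for general expected utility criteria. The representation theorems in this line all assume the independence axiom. Hammond (1988) shows that independence follows from consistent, consequentialist behavior in all decision trees. Our requirement is weaker, since the optimal policy may depend on the initial distribution and on branches that were not taken.

The closest converse result is due to Kozachinskiy (2021): if the \emph{expectation} of a continuous payoff has deterministic stationary optimal policies in all MDPs, then the payoff is a discounted sum with outcome-dependent discounts. Our necessity argument uses the same device as his analysis of positional payoffs, in which different histories lead to a common choice. Gimbert (2007) gives a sufficient condition for expected payoffs, Zielonka (2010) gives a criterion in terms of bandit problems, and Gimbert and Zielonka (2016) reduce the two-player question for general preferences to the one-player question. All of these concern deterministic policies.

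For nonlinear objectives and randomized policies, the standard sufficient condition is that the objective be a function of an occupancy measure (Altman 1999; Hazan et al.\ 2019; Zhang et al.\ 2020; Zahavy et al.\ 2021). On the negative side, stationary policies fail for exponential utility of the discounted return (Jaquette 1976) and for sums of differently discounted rewards (Feinberg and Shwartz 1994; Pitis 2023). Marthe, Garivier and Vernade (2023) and Benyamine et al.\ (2026) classify risk criteria that obey a dynamic programming recursion, under aleatoric and epistemic uncertainty respectively. We assume no recursion. To our knowledge, no necessary and sufficient condition has been published for general continuous objectives.

Our tools have established sources. Local utilities are due to Machina (1982), who assumed differentiability. The smoothing in Subsection \ref{sub:smooth} is a sup-convolution, as in the theory of viscosity solutions (Crandall, Ishii and Lions 1992). The separation step in Theorem \ref{thm:det} follows the idea of the mean value inequality of Clarke and Ledyaev (1994). Reward machines were introduced by Toro Icarte et al.\ (2018), and we construct them in the manner of the Myhill--Nerode theorem.

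\section{Theory}\label{sec:theory}

\subsection{Preliminaries}

Fix a finite set $C$ of \emph{outcomes} with a designated element $\bot$. Outcomes may be rewards, observations or transitions. A \emph{trajectory} is an element of $C^\omega$, and a \emph{prospect} is a Borel probability measure on $C^\omega$. For a finite word $h$ and a prospect $\mu$, we write $h\mu$ for the law of $hx$ when $x\sim\mu$. We write $\emptyset$ for the empty word.

A \emph{sequential decision process} (SDP) consists of finite sets $S$ and $A$ of states and actions, an initial distribution on $S$, and transition probabilities $T(c,s'\mid s,a)$ on $C\times S$. A \emph{policy} $\pi$ assigns a distribution on $A$ to each \emph{history} $y=(s_0,a_0,c_0,\dots,s_n)$. It generates a prospect $\mu^\pi$, the law of $c_0c_1\cdots$. Policies form a compact space in the product topology. A policy is \emph{stationary} if $\pi(y)$ depends only on the last state of $y$.

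Let $D$ be the countable set of trajectories $h\bot^\omega$. For $x\in D$, let $|x|$ be the length of the shortest such $h$. A \emph{lottery} is a prospect with finite support in $D$. For functions on $D$ we write $\ip uz=\sum_xu(x)z(x)$. For $K\ge1$ and $0<\rho<1$, let
\[
\K(K,\rho)=\{\mu:\ \mu(D)=1,\ \ \mu(|x|\ge n)\le K\rho^n\text{ for all }n\}.
\]
This set is convex and compact in $\ell^1(D)$. The $N$th \emph{truncation} of $\mu\in\K(K,\rho)$ moves the mass of $\{|x|>N\}$ to $\bot^\omega$. Truncations are lotteries in $\K(K,\rho)$ and converge to $\mu$.

An SDP is \emph{episodic} if it has a terminal state, which is absorbing and emits $\bot$, and constants $K,\rho$ such that the hitting time $\tau$ of this state satisfies $\Pr(\tau\ge n)\le K\rho^n$ from every state under every policy. Then $\pi\mapsto\mu^\pi$ is a continuous map into $\K(K,\rho)$. In any SDP this map is weakly continuous.

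\subsection{Preferences over prospects}

An \emph{objective} is a real function $U$ of the prospect, and a policy is \emph{optimal} if it maximizes $U(\mu^\pi)$. We treat two settings at once, and assume the following throughout.

\begin{axiom}[Continuity]\label{ax:cont}
In the \emph{continuing} setting, $U$ is defined on all prospects and is weakly continuous. In the \emph{episodic} setting, $U$ is defined on the union of the sets $\K(K,\rho)$ and is $\ell^1$-continuous on each.
\end{axiom}

In the episodic setting, ``every SDP'' means every episodic SDP. This setting covers undiscounted total reward, with $\bot$ earning zero. The continuing form of the axiom implies the episodic form. In either setting, optimal policies exist by compactness.

Our second axiom is the condition to be characterized. Imagine one choice between lotteries $\alpha_0$ and $\alpha_1$. Chance decides whether it is offered now, after the outcome $c$, or never. Write $\alpha_s=(1-s)\alpha_0+s\alpha_1$.

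\begin{axiom}[Delay consistency]\label{ax:delay}
For all lotteries $\alpha_0,\alpha_1,\xi$, all $c\in C$ and all $p\in(0,\frac12]$, the maximum of
\[
U\big(p\,\alpha_s+p\,c\alpha_t+(1-2p)\xi\big)
\]
over $(s,t)\in[0,1]^2$ is attained at some point with $s=t$.
\end{axiom}

The best choice may be random and may depend on $p$ and $\xi$. The axiom asks only that it need not depend on whether the delay occurred.

\subsection{Local utility}

Call a prospect \emph{interior} if it lies in some $\K(K,\rho)$ and gives positive mass to every point of $D$. A function $u:D\to\R$ is a \emph{local utility} of $U$ if there is an interior $\mu$ such that, for each finite $E\subset D$,
\[
U(\mu+z)\le U(\mu)+\ip uz+o(\|z\|_1)
\]
as $z\to0$ among functions that are supported on $E$ and sum to zero. Where $U$ is differentiable, $u$ is its gradient, up to an additive constant. At other prospects there may be many local utilities, or none.

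The \emph{residual} of a function $u:D\to\R$ after a word $h$ is
\[
u^h(x)=u(hx)-u(h\bot^\omega).
\]
Note that $(u^h)^w=u^{hw}$. Call $h$ \emph{live} if $u^h\ne0$ and \emph{dead} otherwise. Prefixes of live words are live. Write $h\equiv_uh'$ if $u^h$ is a positive multiple of $u^{h'}$. This is a \emph{congruence}, by which we mean an equivalence relation on words that is preserved when the same outcome is appended to both words. The dead words, if any, form one class. Let $d(u)$ be the number of live classes.

For $k\ge1$, we have $d(u)\le k$ exactly when $u$ is the return of a $k$-state \emph{reward machine with discounts}. This means that there are functions $u_1=u,u_2,\dots,u_k$ and a next-state map $(q,c)\mapsto q\cdot c$ such that
\[
u_q(cx)=R(q,c)+\Gamma(q,c)\,u_{q\cdot c}(x),\qquad \Gamma(q,c)\ge0 .
\]
Indeed, given a machine, every residual is a nonnegative multiple of some $u_q^\emptyset$. Conversely, take $u$ together with one residual from each live class other than that of $\emptyset$, and put $\Gamma=0$ on transitions to dead words. In particular, $d(u)\le1$ if and only if $u$ satisfies \eqref{eq:bellman} on $D$ for some $R$ and $\Gamma$. Define
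\[
d(U)=\max\big(1,\ \sup\{d(u):u\text{ is a local utility of }U\}\big).
\]

Our first lemma shows that inequivalent words must be remembered.

\begin{lemma}\label{lem:test}
Let $u$ be a local utility, let $k\ge1$, and let $h_0,\dots,h_k$ be live and pairwise inequivalent. There are lotteries $\alpha_0,\dots,\alpha_k,\xi$ and $p\in(0,\frac1{k+1})$ such that
\[
\Phi(P)=U\Big(p\sum_{i,j}P_{ij}\,h_i\alpha_j+\big(1-(k+1)p\big)\xi\Big)
\]
satisfies $\Phi(P)<\Phi(I)$ for every stochastic matrix $P$ with $\tr P\le k$.
\end{lemma}

\begin{proof}
Choose a finite $E\subset D$, containing $\bot^\omega$, on which the residuals $u^{h_i}$ are nonzero and are not positive multiples of one another. Subtract from each its average over $E$, and normalize it to a Euclidean unit vector $e_i\in\R^E$. Since residuals vanish at $\bot^\omega$, the $e_i$ are well defined and distinct. Let $\alpha_i$ be the uniform lottery on $E$ plus $e_i/|E|$. As $\ip{e_i}{e_j}<1$ for $i\ne j$, there is $\delta>0$ with $\ip u{h_i\alpha_j-h_i\alpha_i}\le-\delta$ whenever $i\neq j$. Hence
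\[
z_P=\sum_{i,j}P_{ij}(h_i\alpha_j-h_i\alpha_i)\quad\text{satisfies}\quad \ip u{z_P}\le-\delta(k+1-\tr P)\le-\delta .
\]
The $z_P$ are bounded and have a common finite support.

Let $\mu$ be the interior prospect at which $u$ is a local utility. For small $p$, the measure $\xi=(\mu-p\sum_ih_i\alpha_i)/(1-(k+1)p)$ is a prospect. With this $\xi$, and $p$ small enough,
\[
\Phi(P)=U(\mu+pz_P)\le U(\mu)-p\delta/2=\Phi(I)-p\delta/2
\]
for all $P$ with $\tr P\le k$. Finally, replace $\xi$ by a sufficiently long truncation. All the prospects involved lie in one set $\K(K,\rho)$, on which $U$ is uniformly continuous, so the strict inequalities persist.
\end{proof}

The function $\Phi$ is realized by an episodic \emph{test SDP}. For each $i$, with probability $p$, the process starts on a path that emits $h_i$ and ends at a common decision state. There, action $j$ produces a trajectory drawn from $\alpha_j$. With the remaining probability the process produces a trajectory drawn from $\xi$. Actions have no effect elsewhere. A policy may choose any stochastic matrix $P$.

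\subsection{Smoothing the objective}\label{sub:smooth}

For the converse we face two difficulties. A continuous objective may have no local utility at the prospect of interest. Moreover, a local utility describes only finitely supported perturbations, whereas a change of policy moves infinitely many trajectories. We address both by mixing in a small reservoir of probability that can be rearranged at a cost.

Fix $\K=\K(K,\rho)$ and $\beta\in(\rho,1)$. Choose a probability distribution $\kappa$ on $D$ such that, for every triple of words $g,h,w$,
\[
\inf_{n\ge1}n^2\,\kappa(gh^nw\bot^\omega)>0 .
\]
A mixture over the countably many triples will do. Let $\lambda$ be the prospect proportional to $\beta^{|x|}\kappa(x)$. It is interior, lies in some $\K(K_\lambda,\beta)$, and satisfies $\lambda(x)\ge\beta^{|x|}\kappa(x)$.

\begin{lemma}\label{lem:growth}
If $d(u)\le d<\infty$ and $|u(x)|\le B_0/\lambda(x)$ on $D$, then $|u(x)|\le B\beta^{-|x|}$ on $D$, where $B$ depends only on $B_0$, $d$, $\beta$ and $\lambda$.
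\end{lemma}

\begin{proof}
Put $r(h,c)=u(hc\bot^\omega)-u(h\bot^\omega)=u^h(c\bot^\omega)$. If $\len h>d$, two prefixes of $h$ are equivalent, since there are at most $d+1$ classes. So $h=gvw$, with $v$ nonempty and $u^{gv}=\theta u^g$ for some $\theta>0$. Therefore
\[
r(gv^nw,c)=\theta^n\,r(gw,c)\quad\text{for all }n .
\]
By the choice of $\lambda$, the left side is $O(n^2\beta^{-n\len v})$. Thus either $r(gw,c)=0$ or $\theta\le\beta^{-\len v}$. In both cases $|r(h,c)|\le\beta^{-\len v}|r(gw,c)|$. By induction, $|r(h,c)|\le B_1\beta^{-\len h}$, where $B_1$ is the bound that the hypothesis gives for the finitely many words of length at most $d$. Sum these increments along $x$.
\end{proof}

Now fix $\eta>0$. For $\varepsilon\in(0,1)$, define
\[
\|z\|^2=\sum_{x\in D}\frac{z(x)^2}{\lambda(x)^2},\qquad
Z=\Big\{z:\ \|z\|\le\frac\varepsilon2,\ \sum_xz(x)=0\Big\},\qquad
F(\mu,z)=U\big((1-\varepsilon)\mu+\varepsilon\lambda+z\big).
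\]
Since $|z(x)|\le\|z\|\lambda(x)$, the set $Z$ is compact in $\ell^1$. For $(\mu,z)\in\K\times Z$, the argument of $U$ is interior and lies in $\K(K+2K_\lambda,\beta)$. Hence $F$ is uniformly continuous, and we may fix $\varepsilon$ so small that
\begin{equation}\label{eq:close}
|F(\mu,z)-U(\mu)|\le\eta\quad\text{on }\K\times Z .
\end{equation}

A \emph{cost} is a finite sum $\psi(z)=\sum_iL_i\|z-z_i\|^2$ with $L_i>0$ and $z_i\in Z$. By Fatou's lemma it is lower semicontinuous in $\ell^1$. Define
\[
\nabla\psi(z)(x)=2\sum_iL_i\frac{z(x)-z_i(x)}{\lambda(x)^2},\qquad
G_\psi(\mu)=\max_{z\in Z}\,[F(\mu,z)-\psi(z)] .
\]
The function $G_\psi$ is continuous on $\K$. Call $z\in Z$ \emph{slack} if $\|z\|<\varepsilon/2$. Our basic cost is $\psi_0(z)=9\eta\varepsilon^{-2}\|z\|^2$. By \eqref{eq:close}, $|G_{\psi_0}-U|\le\eta$. Comparison with $z=0$ shows that every maximizer for this cost has $\psi_0(z)\le2\eta$, and so is slack.

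Say that prospects $\nu_t\in\K$ \emph{approach $\mu$ regularly} as $t\downarrow0$ if, for some constant $K_1$,
\begin{equation}\label{eq:regular}
\sum_{|x|=n}|\nu_t(x)-\mu(x)|\le K_1t\,(n+1)\rho^n\quad\text{for all }n\ge0 .
\end{equation}
This holds, for example, if $\nu_t-\mu=t(\nu-\nu')$ with $\nu,\nu'\in\K$.

\begin{lemma}\label{lem:smooth}
Assume $d(U)<\infty$. Suppose that a slack point $z_*$ attains $G_\psi(\mu)$. Then $u=\nabla\psi(z_*)$ is a local utility of $U$, and $|u(x)|=O(\beta^{-|x|})$. Whenever $\nu_t$ approaches $\mu$ regularly,
\[
G_\psi(\nu_t)\ge G_\psi(\mu)+(1-\varepsilon)\ip u{\nu_t-\mu}-o(t).
\]
\end{lemma}

\begin{proof}
Let $w$ be small, with sum zero and a fixed finite support. Then $z_*+w\in Z$, so
\[
F(\mu,z_*+w)-F(\mu,z_*)\le\psi(z_*+w)-\psi(z_*)=\ip uw+O(\|w\|^2).
\]
Thus $u$ is a local utility. Also $|u(x)|\le2\varepsilon(\sum_iL_i)/\lambda(x)$, so Lemma \ref{lem:growth} gives the growth bound.

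Put $\psi'=\psi+\|\cdot-z_*\|^2$ and $G'=G_{\psi'}$. Then $G'\le G_\psi$, with equality at $\mu$, and $\nabla\psi'(z_*)=u$. If $z$ attains $G'(\nu)$, comparing $z$ with $z_*$ at both $\nu$ and $\mu$ gives
\[
\|z-z_*\|^2\le2\max_{z'\in Z}|F(\nu,z')-F(\mu,z')| .
\]
So for small $r$, every maximizer $z$ at every $\nu\in\K$ with $\|\nu-\mu\|_1<r$ is slack. Let $e_r(x)$ be the supremum of $|\nabla\psi'(z)(x)-u(x)|$ over all these maximizers. The last display shows that $e_r(x)\to0$ as $r\to0$, for each $x$. The first paragraph, applied to $\psi'$, shows that $e_r(x)\le B\beta^{-|x|}$ with $B$ independent of small $r$.

Take lotteries $\nu',\nu\in\K$ at distance less than $r$ from $\mu$. Put $v=\nu-\nu'$ and $g(s)=G'(\nu'+sv)$. If $z$ attains $g(s)$, then $z-\delta(1-\varepsilon)v$ lies in $Z$ for small $\delta>0$, and gives the same value of $F$ at $s+\delta$. Hence
\[
g(s+\delta)\ge g(s)+\delta(1-\varepsilon)\ip{\nabla\psi'(z)}v-O(\delta^2).
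\]
The lower right Dini derivative of the continuous function $g$ is therefore at least $(1-\varepsilon)\ip uv-\ip{e_r}{|v|}$ throughout $[0,1)$. It follows that
\[
G'(\nu)-G'(\nu')\ge(1-\varepsilon)\ip u{\nu-\nu'}-\ip{e_r}{|\nu-\nu'|}.
\]
By truncation and dominated convergence, using $\rho<\beta$, this extends to all $\nu,\nu'\in\K$ at distance less than $r$ from $\mu$. Take $\nu'=\mu$ and $\nu=\nu_t$. By \eqref{eq:regular}, the error term is at most
\[
K_1t\sum_n(n+1)\rho^n\max_{|x|=n}e_r(x),
\]
and the sum tends to zero with $r$, again by dominated convergence.
\end{proof}

\subsection{Forgetting the past}

We now charge a policy for its use of memory, and show that even a very small charge removes that use altogether. Fix an episodic SDP with constants $K,\rho$, and keep the notation of Subsection \ref{sub:smooth}.

Given a congruence $\sim$, call two histories \emph{alike} if they end in the same state and their outcome words are congruent. Define
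\[
\spr_\sim(\pi)=\sup\{\|\pi(y)-\pi(y')\|_1:\ y,y'\text{ are alike}\}\in[0,2].
\]
This is lower semicontinuous in $\pi$. For the \emph{trivial} congruence, which has one class, it vanishes exactly on stationary policies. Say that $u$ \emph{fits} $\sim$ if $h\equiv_uh'$ whenever $h\sim h'$ and both words are live.

\begin{lemma}\label{lem:forget}
Assume $d(U)<\infty$. Let $\sim_0,\dots,\sim_j$ be congruences, each refining the previous one, let $\eta_0,\dots,\eta_j>0$, and let $\psi$ be a cost. Suppose that $(\pi,z)$ maximizes
\begin{equation}\label{eq:psi}
\Psi(\pi,z)=F(\mu^\pi,z)-\psi(z)-\sum_{i=0}^j\eta_i\spr_{\sim_i}(\pi).
\end{equation}
If $z$ is slack and $u=\nabla\psi(z)$ fits $\sim_j$, then $\spr_{\sim_j}(\pi)=0$.
\end{lemma}

A maximizer always exists, since $\Psi$ is upper semicontinuous on a compact space.

\begin{proof}
Here ``alike'' refers to $\sim_j$. Note that $z$ attains $G_\psi(\mu^\pi)$, so Lemma \ref{lem:smooth} applies, and that $\pi$ maximizes $G_\psi(\mu^\pi)-\sum_i\eta_i\spr_{\sim_i}(\pi)$.

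\emph{Step 1: a linear problem solved by $\pi$.} Let $X(y)$ be the closed convex hull of the distributions $\pi(y')$ over all $y'$ alike to $y$. Call a policy $\pi'$ \emph{confined} if $\pi'(y)\in X(y)$ for all $y$. Taking a closed convex hull preserves diameter, so none of the spreads of a confined policy exceeds the corresponding spread of $\pi$. The prospects of confined policies form a convex set: a mixture of two policies is reproduced by averaging their action distributions at each history with the posterior weights (Kuhn 1953). Applying Lemma \ref{lem:smooth} to $(1-t)\mu^\pi+t\mu^{\pi'}$ therefore gives
\begin{equation}\label{eq:linopt}
\ip u{\mu^{\pi'}}\le\ip u{\mu^\pi}\quad\text{for every confined }\pi' .
\end{equation}

\emph{Step 2: a solution with zero spread.} Let $J(y)$ be the supremum of the expectation of $u$ on the whole trajectory, over confined ways of continuing from $y$. If $y$ ends in $s$, put $J(y,a)=\sum_{c,s'}T(c,s'\mid s,a)J(y,a,c,s')$. The growth bound on $u$ and the inequality $\rho<\beta$ give $|J(y)|=O(\beta^{-n})$ for histories with $n$ transitions. Choices after distinct extensions of $y$ can be made independently. Hence the loss
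\[
\Delta(y,p)=J(y)-\sum_ap(a)J(y,a),
\]
which is affine in $p$, has minimum zero on $X(y)$.

Alike histories remain alike when extended in the same way, so they have the same confined continuations. If $y$ has outcome word $h$, then $J(y,a)-u(h\bot^\omega)$ is the supremum of the expectation of $u^h$ over continuations that begin with $a$ and are confined thereafter. As a vector indexed by $a$, this is zero when $h$ is dead. Because $u$ fits $\sim_j$, it is the same up to a positive factor for all alike histories with live words. So there is a confined policy $\sigma$ that is constant on each class of alike histories and has $\Delta(y,\sigma(y))=0$ for every $y$.

For any confined $\pi'$, telescoping along its histories $y_0,y_1,\dots$ gives
\begin{equation}\label{eq:tele}
\ip u{\mu^{\pi'}}=\E J(y_0)-\sum_{n\ge0}\E^{\pi'}\Delta(y_n,\pi'(y_n)).
\end{equation}
The passage to the limit is valid because $J(y_n)$ equals the utility of the realized trajectory for $n\ge\tau$, and is dominated by a multiple of the integrable variable $\beta^{-\tau}$. Applying \eqref{eq:linopt} to $\sigma$, we find that $\Delta(y,\pi(y))=0$ at every history that $\pi$ reaches with positive probability. Let $\pi^\circ$ equal $\pi$ at those histories and $\sigma$ elsewhere. Then $\pi^\circ$ is confined, has the same prospect as $\pi$, and has zero loss everywhere.

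\emph{Step 3: contraction.} Put $\pi_t(y)=(1-t)\pi^\circ(y)+t\sigma(y)$. This policy is confined and has zero loss everywhere. Thus, by \eqref{eq:tele} and the choice of $\sigma$,
\[
\ip u{\mu^{\pi_t}}=\ip u{\mu^\pi},\qquad \spr_{\sim_j}(\pi_t)\le(1-t)\spr_{\sim_j}(\pi).
\]
To verify \eqref{eq:regular}, implement $\pi_t$ by tossing an independent coin at each time $i$ and following $\sigma$ on heads, which has probability $t$. Couple this run to a run of $\pi^\circ$ until the first head. If the trajectories differ, then some coin $i$ showed heads before either run terminated. Conditional on coin $i$ showing heads, each run still follows a policy and obeys the tail bound on $\tau$. Since $|x|\le\tau$,
\[
\sum_{|x|=n}|\mu^{\pi_t}(x)-\mu^\pi(x)|\le2t\sum_{i\ge0}K\rho^{\max(n,i+1)}\le\frac{2K}{1-\rho}\,t\,(n+1)\rho^n .
\]
By Lemma \ref{lem:smooth}, passing from $\pi$ to $\pi_t$ lowers $G_\psi$ by at most $o(t)$. It lowers the charge for spread by at least $t\eta_j\spr_{\sim_j}(\pi)$. Maximality of $\pi$ forces this spread to be zero.
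\end{proof}

We can now prove the main result.

\begin{theorem}[Local Bellman characterization]\label{thm:main}
In both the continuing and the episodic setting, the following are equivalent.
\begin{enumerate}
\item[(a)] Every SDP has a stationary optimal policy.
\item[(b)] $U$ satisfies delay consistency.
\item[(c)] For every local utility $u$ of $U$ there are $R:C\to\R$ and $\Gamma:C\to[0,\infty)$ such that $u(cx)=R(c)+\Gamma(c)u(x)$ for all $c\in C$ and $x\in D$.
\end{enumerate}
\end{theorem}

\begin{proof}
(a)$\Rightarrow$(b). Use the test SDP with $h_0=\emptyset$ and $h_1=c$. General policies realize every pair $(s,t)$ in Axiom \ref{ax:delay}, and stationary policies realize only pairs with $s=t$.

(b)$\Rightarrow$(c). If $u$ violates (c), then $\emptyset$ and some outcome $c$ are live and inequivalent. Apply Lemma \ref{lem:test} with $k=1$. Pairs with $s=t$ correspond to matrices with equal rows, which have trace $1$. So all of them are strictly worse than $(s,t)=(0,1)$.

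(c)$\Rightarrow$(a). First take an episodic SDP. Maximize \eqref{eq:psi} with $j=0$, the trivial congruence, $\eta_0=\eta$ and $\psi=\psi_0$. The maximizer $(\pi,z)$ has $z$ slack, so $\nabla\psi_0(z)$ is a local utility. By (c), it fits the trivial congruence, and Lemma \ref{lem:forget} shows that $\pi$ is stationary. For any policy $\pi'$,
\[
U(\mu^\pi)+\eta\ge\Psi(\pi,z)\ge\Psi(\pi',0)\ge U(\mu^{\pi'})-3\eta .
\]
Since $\eta$ is arbitrary and stationary policies form a compact set, one of them is optimal.

In the continuing setting, take any SDP and let $0<\theta<1$. Modify it so that each step, with probability $\theta$, instead emits $\bot$ and enters a new terminal state. The new SDP is episodic, and $\pi$ generates in it the prospect $\Lambda_\theta\mu^\pi$. Here $\Lambda_\theta$ keeps the first $N$ outcomes and replaces the rest by $\bot$, where $N$ is independent and $\Pr(N\ge n)=(1-\theta)^n$. This changes the first $n$ outcomes with probability at most $n\theta$. As $U$ is uniformly continuous on the compact space of prospects,
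\begin{equation}\label{eq:kill}
\sup_\mu|U(\Lambda_\theta\mu)-U(\mu)|\to0\quad\text{as }\theta\to0 .
\end{equation}
So stationary policies are arbitrarily close to optimal in the original SDP, and compactness finishes the proof.
\end{proof}

If a nonconstant $u$ in (c) extends continuously to $C^\omega$, then $\Gamma(c)^nu^\emptyset=u^{c^n}\to0$, so $\Gamma(c)<1$ for every $c$. When $U$ is the expectation of a continuous payoff, that payoff is its only local utility up to a constant, and we recover the characterization of Kozachinskiy (2021).

\subsection{The memory required by an objective}

A \emph{$k$-memory policy} maintains an internal state in $\{1,\dots,k\}$. It initializes this state from $s_0$, chooses actions from the internal and current states, and updates the internal state from its old value and the transition $(s,a,c,s')$. All three rules may be random and may be tailored to the SDP. Let $m(U)$ be the least $k$ such that every SDP has an optimal $k$-memory policy, with $m(U)=\infty$ if there is none. Theorem \ref{thm:main} says that $m(U)=1$ if and only if $d(U)=1$.

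\begin{theorem}[Memory and local reward machines]\label{thm:memory}
In both settings,
\[
d(U)\le m(U)\le|C|\,d(U)^2+d(U)+1 .
\]
If no nonconstant local utility has a dead word, then $m(U)=d(U)$. Both upper bounds are achieved with a memory that is a deterministic automaton reading only outcomes.
\end{theorem}

\begin{proof}
If a local utility has $k+1$ live classes, consider the test SDP from Lemma \ref{lem:test}. A $k$-memory policy has $P_{ij}=\sum_q\Pr(q\mid i)\Pr(j\mid q)$, where $q$ is its internal state at the decision. Thus $\tr P\le\sum_q\sum_i\Pr(j=i\mid q)=k$, and the policy is not optimal. This proves the lower bound.

For the upper bounds let $d=d(U)<\infty$. Different local utilities may need different automata. We will find the right one by successive refinement.

\emph{Step 1: nearby local utilities.} Say that $u'$ \emph{sharpens} $u$ if every word live for $u$ is live for $u'$, and if $h\equiv_{u'}h'$ implies $h\equiv_uh'$ whenever $h,h'$ are live for $u$. This relation is transitive. We claim that if local utilities $u_n$ converge pointwise to $u$, then $u_n$ sharpens $u$ for all large $n$. There are only finitely many congruences with at most $d+1$ classes, since each is given by a finite automaton. If the claim failed, we could therefore pass to a subsequence with a fixed congruence, a fixed dead set, and a fixed word or pair of words witnessing the failure. But a word that is dead for all $u_n$ is dead for $u$. And if $u_n^h=\theta_nu_n^{h'}$ with $\theta_n>0$, and both residuals have nonzero limits, then $\theta_n$ has a positive limit. This proves the claim.

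\emph{Step 2: refinement.} Fix an episodic SDP and $\eta>0$. Start with the trivial congruence $\sim_0$, the cost $\psi_0$ and $\eta_0=\eta$. At stage $j$, let $\Psi_j$ be the function \eqref{eq:psi} with cost $\psi_j$. Let $(\pi_j,z_j)$ maximize it, and put $u_j=\nabla\psi_j(z_j)$. The point $z_0$ is slack, and we will keep every $z_j$ slack. If $u_j$ fits $\sim_j$, stop. Otherwise let $\sim_{j+1}$ be the intersection of $\sim_j$ and $\equiv_{u_j}$, which is a strict refinement, and put
\[
\psi_{j+1}=\psi_j+\|\cdot-z_j\|^2 .
\]
For any choice of $\eta_{j+1}>0$,
\[
\max\Psi_j-\|z_{j+1}-z_j\|^2\ \ge\ \max\Psi_{j+1}\ \ge\ \Psi_{j+1}(\pi_j,z_j)\ \ge\ \max\Psi_j-2\eta_{j+1}.
\]
So $\|z_{j+1}-z_j\|^2\le2\eta_{j+1}$. Since $\nabla\psi_{j+1}(z_j)=u_j$, Step 1 lets us choose $\eta_{j+1}\le2^{-j-1}\eta$ so small that $z_{j+1}$ is slack and $u_{j+1}$ sharpens $u_j$.

\emph{Step 3: counting classes.} Let $\Lv_i$ be the set of words live for $u_i$, so that $\Lv_0\subseteq\dots\subseteq\Lv_j$. The relation $\sim_{j+1}$ is the intersection of $\equiv_{u_0},\dots,\equiv_{u_j}$. Words outside $\Lv_j$ form at most one class. By sharpening, the class of a word in $\Lv_j$ is determined by its $\equiv_{u_j}$-class and the smallest $\Lv_i$ containing it. So $\sim_{j+1}$ has at most $1+d\ell$ classes, where $\ell$ is the number of distinct nonempty sets $\Lv_i$.

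To bound $\ell$, let $n_i\le d|C|$ count the pairs consisting of a $\equiv_{u_i}$-class $[h]$ and an outcome $c$ with $hc\in\Lv_i$. Any representatives of the live classes of $u_i$ lie in distinct classes of $u_{i+1}$, so $n_{i+1}\ge n_i$. Suppose that $\Lv_i$ is nonempty and differs from $\Lv_{i+1}$. A shortest word in the difference has the form $hc$ with $h\in\Lv_i$. Choosing $h$ as a representative shows that $n_{i+1}>n_i$. Hence $\ell\le d|C|+1$, and every $\sim_j$ has at most $k=|C|d^2+d+1$ classes.

If no nonconstant local utility has a dead word, then each $\Lv_i$ is empty or contains all words. In that case $\sim_{j+1}$ equals $\equiv_{u_j}$, and we may take $k=d$.

\emph{Step 4: conclusion.} The refinements are strict, so the construction stops at some stage $j$. By Lemma \ref{lem:forget}, $\pi_j$ depends only on the current state and the $\sim_j$-class of the outcome word. Moreover,
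\[
U(\mu^{\pi_j})+\eta\ge\max\Psi_j\ge\max\Psi_0-2\eta\ge\max_\pi U(\mu^\pi)-5\eta .
\]
The policies that have zero spread for some congruence with at most $k$ classes form a finite union of compact sets. Letting $\eta\to0$ shows that one of them is optimal. In the continuing setting, the same compactness and \eqref{eq:kill} extend this to all SDPs.
\end{proof}

Intersecting all congruences with at most $k$ classes gives a further consequence. If any bounded amount of memory suffices, then a single finite automaton, chosen before the environment is known, serves as the memory in every SDP.

\subsection{Deterministic policies}

When randomization is also unnecessary, the local description becomes a global formula. A \emph{discounted value} is an objective of the form
\[
V(\mu)=\E_\mu\sum_{t\ge0}\Gamma(c_0)\cdots\Gamma(c_{t-1})R(c_t),\qquad R:C\to\R,\quad\Gamma:C\to[0,1).
\]
Every SDP has a deterministic stationary policy that maximizes such a $V$, by the usual contraction argument (Shapley 1953). Call $U$ \emph{quasiconvex} if a mixture of two prospects is never strictly better than both.

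\begin{theorem}[Envelope representation]\label{thm:det}
In the continuing setting, the following are equivalent.
\begin{enumerate}
\item[(a)] Every SDP has a deterministic stationary optimal policy.
\item[(b)] $U$ is quasiconvex and satisfies delay consistency.
\item[(c)] $U=\sup_i\varphi_i\circ V_i$ for a family of discounted values $V_i$ and nondecreasing functions $\varphi_i$ on their ranges.
\end{enumerate}
\end{theorem}

\begin{proof}
(c)$\Rightarrow$(a). Let $\sigma_i$ be a deterministic stationary maximizer of $V_i$. Then $\varphi_i(V_i(\mu^\pi))\le U(\mu^{\sigma_i})$ for every $\pi$ and $i$. There are finitely many deterministic stationary policies, and the best of them is therefore optimal.

(a)$\Rightarrow$(b). Delay consistency follows from Theorem \ref{thm:main}. An SDP with one choice between two lotteries gives quasiconvexity on lotteries, which are weakly dense among prospects.

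(b)$\Rightarrow$(c). Fix a prospect $\nu$ and a level $b$ with $\min U\le b<U(\nu)$. The set $Y=\{U\le b\}$ is nonempty, compact and convex. We first separate $\nu$ from $Y$ by a discounted value.

Put $\eta=(U(\nu)-b)/6$, and choose $\theta$ so that the supremum in \eqref{eq:kill} is at most $\eta$. The map $\Lambda_\theta$ is affine and continuous into $\K(1,1-\theta)$. Use Subsection \ref{sub:smooth} on this set, with $\beta\in(1-\theta,1)$, and maximize
\[
G_{\psi_0}\big(\Lambda_\theta((1-s)\nu+s\mu)\big)+\eta s\quad\text{over }s\in[0,1],\ \mu\in Y .
\]
The value is at least $b+4\eta$ at $s=0$ and at most $b+3\eta$ at $s=1$. So a maximizer $(s,\mu)$ has $s<1$. For $\mu'\in Y$ and small $t>0$, convexity of $Y$ makes $(1-s-t)\nu+s\mu+t\mu'$ a competitor with parameter $s+t$. Lemma \ref{lem:smooth} thus supplies one local utility $u$ such that
\[
(1-\varepsilon)\ip u{\Lambda_\theta\mu'-\Lambda_\theta\nu}+\eta\le0\quad\text{for all }\mu'\in Y .
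\]
In particular, $u$ is nonconstant. Subtract a constant so that $u(\bot^\omega)=0$. By Theorem \ref{thm:main}, $u$ satisfies \eqref{eq:bellman}. The growth bound and the identity $u^{c^n}=\Gamma(c)^nu$ give $\Gamma(c)\le1/\beta$. Therefore
\[
V(\mu')=\ip u{\Lambda_\theta\mu'}=\E_{\mu'}\sum_{t\ge0}(1-\theta)^{t+1}\Gamma(c_0)\cdots\Gamma(c_{t-1})R(c_t)
\]
is a discounted value, with discounts $(1-\theta)\Gamma(c)<1$. It satisfies $V<V(\nu)$ on $Y$.

For each discounted value $V$, define $\varphi_V(v)=\min\{U(\mu):V(\mu)\ge v\}$ on the range of $V$. This is nondecreasing, and $\min U\le\varphi_V\circ V\le U$. For the $V$ just constructed, $\varphi_V(V(\nu))>b$. Since $\nu$ and $b$ were arbitrary, $U=\sup_V\varphi_V\circ V$.
\end{proof}

\subsection{Fixed discounting and risk}

Risk-sensitive RL often fixes $\gamma\in(0,1)$ and applies a criterion to the law of the return $\sum_t\gamma^tc_t$, where the outcomes are rewards in $[0,1]$. The return lies in $I=[0,1/(1-\gamma)]$. Here our method leaves only one possibility.

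\begin{theorem}\label{thm:risk}
Let $W$ be a weakly continuous function on the probability measures on $I$. Every SDP with rewards in $[0,1]$ has a stationary policy that maximizes $W$ of the law of the return if and only if $W$ depends only on the mean.
\end{theorem}

\begin{proof}
Stationary policies attain the least and the greatest expected return and, by connectedness, every value in between. This proves sufficiency.

For necessity, put $f_a(y)=a+\gamma y$ for $a\in[0,1]$, and let $f_a$ act on measures by push-forward. The test SDPs show that $W(p\alpha_s+pf_a\alpha_t+(1-2p)\xi)$ has a maximizer with $s=t$, whenever $\alpha_0,\alpha_1,\xi$ are finitely supported on returns of finite reward sequences. These returns are dense in $I$. By uniform continuity, the same holds for all laws $\alpha_0,\alpha_1,\xi$ on $I$.

Let $\mu_0,\mu_1$ have equal means. To show that $W(\mu_0)=W(\mu_1)$, we may assume that they have densities bounded away from zero whose difference $v=\mu_1-\mu_0$ is smooth and compactly supported in the interior $I^\circ$. Indeed, we can contract both laws slightly toward the midpoint, convolve both with the same narrow smooth kernel, and mix in the same small amount of the uniform law.

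Let $H$ be the space of functions in the Sobolev space $H^1_0(I)$ with integral zero. It embeds compactly in the continuous functions. Define
\[
g(t)=\max_{\|z\|_H\le r}\big[W(\mu_0+tv+z)-L\|z\|_H^2\big],\qquad0\le t\le1 .
\]
Given $\eta>0$, choose $r$ so small that these densities stay bounded away from zero and $z$ changes $W$ by at most $\eta$. Then choose $L>2\eta/r^2$, so that every maximizer $z_t$ has $\|z_t\|_H<r$. As in Lemma \ref{lem:smooth}, the functional $b=2L\ip{z_t}\cdot_H$ is a supergradient of $W$ at $\omega=\mu_0+tv+z_t$ in directions from $H$, and
\[
g(t+\delta)\ge g(t)+\delta\,b(v)-O(\delta^2)
\]
for small $\delta$ of either sign with $t+\delta\in[0,1]$. It suffices to prove that $b(v)=0$. The continuous function $g$ is then constant, so $|W(\mu_0)-W(\mu_1)|\le2\eta$.

Let $z\in C_c^\infty(I^\circ)$ have integral zero. Then $b(z)$ and $b(f_az)$ cannot have opposite signs. Otherwise, rescale $z$ so that $b(z)>0>b(f_az)$ and $z=\alpha_0-\alpha_1$ for laws with bounded densities. For small $p$, take $\xi=(\omega-p\alpha_0-pf_a\alpha_1)/(1-2p)$. In the test above, the pair $(0,1)$ gives $\omega$. Each pair $(s,s)$ gives $\omega+p((1-s)f_az-sz)$, which is strictly worse for all $s$ once $p$ is small. This is a contradiction.

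Define the distribution $\ell(\phi)=b(\phi')$ for $\phi\in C_c^\infty(I^\circ)$. Since $v$ has the form $\phi'$, we may assume $\ell\ne0$. A linear functional that never has sign opposite to a given nonzero one is a nonnegative multiple of it. As $f_a(\phi')=(\phi\circ f_a^{-1})'$, we obtain
\begin{equation}\label{eq:selfsim}
\ell(\phi\circ f_a^{-1})=\Gamma(a)\,\ell(\phi)\quad\text{for all }\phi .
\end{equation}
The left side is smooth in $a$, so $\Gamma$ is smooth. The intervals $f_a(I^\circ)$ with $0<a<1$ cover $I^\circ$, so $\Gamma(a)\ne0$ for some such $a$. Differentiating there gives $\Gamma'(a)\ell(\phi)=-\gamma^{-1}\Gamma(a)\ell(\phi')$. Thus $\ell'=\theta\ell$ for a constant $\theta$, and $\ell$ has density $ke^{\theta y}$ with $k\ne0$. Substituting in \eqref{eq:selfsim} makes $e^{\theta\gamma y}$ proportional to $e^{\theta y}$, so $\theta=0$. Integration by parts now gives $b(v)=-k\int y\,v(y)\,dy=0$.
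\end{proof}

\section{Discussion}\label{sec:discussion}

\subsection{Rewards and discounts as local quantities}

Pitis (2019) argues for a variable discount factor on normative grounds. Theorem \ref{thm:main} reaches the same relation from a requirement on the agent's design, and shows that it holds locally even when expected utility fails. Methods for general utilities already recompute the reward as the policy changes, while holding the discount factor fixed (Zhang et al.\ 2020). The theorem identifies the one further freedom that stationary policies allow: the discounts may change with the policy too, as they do for $U_{\rm var}$.

\subsection{Inverse and preference-based RL}

Delay consistency is ordinal and mentions only finite lotteries over finite outcome sequences. It can therefore be imposed on, or checked against, a learned preference model without first extracting a reward. If a continuous model requires memory in any environment, however large, then it requires memory in one with a single decision. Conversely, rewards and discounts fitted near different behaviors may disagree even though the underlying objective needs no memory.

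\subsection{Limitations}

Our necessity results quantify over all environments with outcomes in $C$, including those with random initial states. An objective may well admit a stationary optimal policy in one particular environment without satisfying our conditions. Continuity excludes average reward and hard constraints. Finally, when some nonconstant local utility has a dead word and $d(U)>1$, we determine the required memory only up to the gap in Theorem \ref{thm:memory}. We do not know whether $m(U)=d(U)$ always holds.

\section{Conclusion}

A continuous objective can be optimized without memory in every finite environment exactly when it is locally a discounted sum of rewards. It can be optimized with bounded memory exactly when it is locally the return of reward machines of bounded size. Neither statement requires expected utility. Designing learning algorithms for the whole class, and extending the characterization to long-run criteria, remain open.

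\section*{References}
\begingroup\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Altman, E. 1999. \emph{Constrained Markov Decision Processes}. Chapman and Hall.

Benyamine, A.; Grand-Cl\'ement, J.; Petrik, M.; Jordan, M. I.; and Durmus, A. 2026. Dynamic programming for epistemic uncertainty in Markov decision processes. In \emph{ICML}. arXiv:2602.03381.

Bowling, M.; Martin, J. D.; Abel, D.; and Dabney, W. 2023. Settling the reward hypothesis. In \emph{ICML}.

Chambers, C. P., and Echenique, F. 2018. On multiple discount rates. \emph{Econometrica} 86(4).

Clarke, F. H., and Ledyaev, Y. S. 1994. Mean value inequalities in Hilbert space. \emph{Transactions of the AMS} 344(1).

Crandall, M. G.; Ishii, H.; and Lions, P.-L. 1992. User's guide to viscosity solutions of second order partial differential equations. \emph{Bulletin of the AMS} 27(1).

Feinberg, E. A., and Shwartz, A. 1994. Markov decision models with weighted discounted criteria. \emph{Mathematics of Operations Research} 19(1).

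Gimbert, H. 2007. Pure stationary optimal strategies in Markov decision processes. In \emph{STACS}.

Gimbert, H., and Zielonka, W. 2016. Pure and stationary optimal strategies in perfect-information stochastic games with global preferences. arXiv:1611.08487.

Hammond, P. J. 1988. Consequentialist foundations for expected utility. \emph{Theory and Decision} 25.

Hazan, E.; Kakade, S.; Singh, K.; and Van Soest, A. 2019. Provably efficient maximum entropy exploration. In \emph{ICML}.

Jaquette, S. C. 1976. A utility criterion for Markov decision processes. \emph{Management Science} 23(1).

Kozachinskiy, A. 2021. Continuous positional payoffs. In \emph{CONCUR}. Full version, arXiv:2012.09047.

Kreps, D. M. 1977. Decision problems with expected utility criteria, II: Stationarity. \emph{Mathematics of Operations Research} 2(3).

Kuhn, H. W. 1953. Extensive games and the problem of information. In \emph{Contributions to the Theory of Games II}. Princeton University Press.

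Maccheroni, F.; Marinacci, M.; and Rustichini, A. 2006. Ambiguity aversion, robustness, and the variational representation of preferences. \emph{Econometrica} 74(6).

Machina, M. J. 1982. ``Expected utility'' analysis without the independence axiom. \emph{Econometrica} 50(2).

Marthe, A.; Garivier, A.; and Vernade, C. 2023. Beyond average return in Markov decision processes. In \emph{NeurIPS}.

Pitis, S. 2019. Rethinking the discount factor in reinforcement learning: A decision theoretic approach. In \emph{AAAI}.

Pitis, S. 2023. Consistent aggregation of objectives with diverse time preferences requires non-Markovian rewards. In \emph{NeurIPS}.

Shakerinava, M., and Ravanbakhsh, S. 2022. Utility theory for sequential decision making. In \emph{ICML}.

Shapley, L. S. 1953. Stochastic games. \emph{Proceedings of the National Academy of Sciences} 39(10).

Sobel, M. J. 1975. Ordinal dynamic programming. \emph{Management Science} 21(9).

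Toro Icarte, R.; Klassen, T. Q.; Valenzano, R.; and McIlraith, S. A. 2018. Using reward machines for high-level task specification and decomposition in reinforcement learning. In \emph{ICML}.

White, M. 2017. Unifying task specification in reinforcement learning. In \emph{ICML}.

Zahavy, T.; O'Donoghue, B.; Desjardins, G.; and Singh, S. 2021. Reward is enough for convex MDPs. In \emph{NeurIPS}.

Zhang, J.; Koppel, A.; Bedi, A. S.; Szepesv\'ari, C.; and Wang, M. 2020. Variational policy gradient method for reinforcement learning with general utilities. In \emph{NeurIPS}.

Zielonka, W. 2010. Playing in stochastic environment: From multi-armed bandits to two-player games. In \emph{FSTTCS}.

\endgroup

\section*{Supplement}

We verify the claims about the Uncertain Rate Example. Let $C=\{0,1\}$, $\bot=0$ and $v_\gamma(x)=(1-\gamma)\sum_t\gamma^tx_t$. All four objectives are weakly continuous. The residual of $v_\gamma$ after a word of length $n$ is $\gamma^nv_\gamma$. The functions $v_\gamma$ are linearly independent on $D$, since $v_\gamma(0^n10^\omega)=(1-\gamma)\gamma^n$. The claim about $U_{\max}$ is immediate from Theorem \ref{thm:det}.

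\subsection*{$U_{\rm avg}$ and $U_{\min}$ require unbounded memory}

The function $u=\frac12(v_{1/3}+v_{2/3})$ is a local utility of $U_{\rm avg}$. Its residual at depth $n$ is proportional to $v_{1/3}+2^nv_{2/3}$, so $d(u)=\infty$. The difference $V_{1/3}-V_{2/3}$ equals $1/3$ at $10^\omega$ and $-2/27$ at $0010^\omega$. It therefore takes both signs on interior prospects, and vanishes at one of them. At that prospect the inequality $U_{\min}\le U_{\rm avg}$ is an equality, so $u$ is also a local utility of $U_{\min}$. Theorem \ref{thm:memory} gives $m=\infty$ for both objectives.

\subsection*{$U_{\rm var}$ has stationary optimal policies}

Write $v_\gamma(x)=x_0+\sum_{t\ge1}(x_t-x_{t-1})\gamma^t$. For $\gamma\le2/3$, its second derivative in $\gamma$ has absolute value at most $2/(1-\gamma)^3\le54$. Hence $V_\gamma(\mu)+30(\gamma-\frac12)^2$ is strictly convex in $\gamma$. It has a unique minimizer $\gamma(\mu)$, which depends continuously on $\mu$. By the envelope theorem, $U_{\rm var}$ is differentiable at each interior $\mu$ along perturbations with any fixed finite support, with gradient $v_{\gamma(\mu)}$. Its local utilities therefore satisfy \eqref{eq:bellman} with $\Gamma=\gamma(\mu)$, and Theorem \ref{thm:main} applies.

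\subsection*{$U_{\rm var}$ is not a function of finitely many expectations}

At $\gamma=\frac12$, the derivative of $v_\gamma$ in $\gamma$ is $-1$ on $10^\omega$ and $\frac14$ on $0010^\omega$. So $\gamma(\mu)$ takes values on both sides of $\frac12$, and hence infinitely many values, on the convex set of interior prospects. Suppose that $U_{\rm var}$ were a function of the expectations of bounded functions $g_1,\dots,g_n$. Each gradient $v_{\gamma(\mu)}$ would then vanish on all finitely supported perturbations annihilated by $1,g_1,\dots,g_n$, and so would lie in the span of these functions on $D$. This contradicts linear independence. In particular, $U_{\rm var}$ is not a function of the discounted occupancy of outcomes, for any choice of discounts.

\end{document}
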